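# A phase transition for graphlet random walks on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of sampling a uniform connected induced $k$-node subgraph, or $k$-graphlet, grows with $k$ on a random graph with a prescribed degree distribution. Degrees are assumed bounded and at least 3. The answer is governed by two explicit constants $h$ and $\gamma$ of the distribution. For fixed $k$ and almost every starting graphlet, the graphlet walk is at most $k^{O(1)}$ times slower than the walk on the graph itself if $h>0$, and at least $e^{\Omega(k)}$ times slower if $h<0$ and $k$ is large. On graphs with at least $C^k$ nodes, for a large constant $C$, the optimal number of adjacency queries for approximate sampling is $e^{(\gamma+o(1))k}$. A random walk attains it, and $\gamma>0$ exactly when $h<0$. If $h>0$, that walk takes time polynomial in $k$ for all $k$ up to a small power of the number of nodes.

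*Keywords:* Graph algorithms, Motif mining, Random walks, Random graphs, Query complexity

## 1. Introduction

Random walks are a standard way of sampling the $k$-graphlets of a graph $G$ that is too large to read [1,2]. The usual walk runs on the graph $\mathcal G_k$ whose nodes are the $k$-graphlets, and exchanges one node at each step. Its usefulness depends on how its mixing time compares with the mixing time $t(G)$ of $G$, and on whether another way of exploring $G$ would be cheaper.

The known guarantees are exponential in $k$. Let $G$ have $n$ nodes, minimum degree $\delta$ and maximum degree $\Delta$. Agostini, Bressan and Haddadan [1] proved that passing from $G$ to $\mathcal G_k$ lowers the conductance by a factor of at most $4k^3(4\Delta)^{k-1}$. For a close variant of the walk, Bressan [3] obtained the mixing time bound $t(G)\,k^{O(k)}(\Delta/\delta)^{k-1}\log n$, which is nearly tight in the worst case. Color coding [4] and rejection sampling [3,5] also take time exponential in $k$. For $k$ in the input, no polynomial sampler handles all graphs unless RP = NP [6]. The percolation sampler of [7] draws graphlets of random size quickly, but returns size $k$ with exponentially small probability. These results leave open whether the exponential cost occurs on typical graphs.

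We answer this for random graphs with a given degree distribution, the usual null model of motif analysis [8], assuming $\delta\ge3$ and $\Delta$ constant. With the constants $h$ and $\gamma$ of Definition 1, we prove the following.

* For fixed $k$ and almost every start, the walk on $\mathcal G_k$ mixes in $k^{O(1)}t(G)$ steps if $h>0$. It needs $e^{\Omega(k)}t(G)$ steps if $h<0$ and $k$ is large (Theorems 2 and 3).
* For $n\ge C^k$ with $C$ large, the best sampler with constant error makes $e^{(\gamma+o(1))k}$ adjacency queries. A walk that adds and deletes nodes attains this bound. If $h>0$, it runs in time $k^{O(1)}$ for all $k\le n^c$, for some $c>0$ (Theorems 4 and 5).
* We have $\gamma>0$ exactly when $h<0$. The least ratio $\Delta/\delta$ at which $h<0$ can occur is $\Theta(\log\delta)$ (Theorem 1).

So the factor $(\Delta/\delta)^{k-1}$ can disappear even when $\Delta/\delta$ is large. Moreover, in the phase $h<0$, every sampler needs exponentially many queries. For non-constant degrees, we know of no earlier polynomial-time sampler that reaches $k=n^{\Omega(1)}$. We do not bound the mixing time of $\mathcal G_k$ from the worst start, or when $h=0$.

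The closest earlier threshold is that of Ho and Maillard [9]. They sample a single path of a branching random walk, in a weaker relative-entropy sense, and prove a stretched exponential lower bound above the critical point. Our condition $h>0$ is an analogue of Biggins' criterion [10]. Recursion (1) below resembles the Derrida–Retaux recursion [11], and Theorem 1(a) parallels the three regimes of parking on trees [12]. We also use canonical paths [13], the entropy method of [14], and the idea from [1] of projecting from $\mathcal G_k$ to $G$. Walks over objects of several sizes go back to [2,15].

### 1.1. Preliminaries and notation

Let $\mathcal V_k$ be the set of $k$-graphlets, viewed as node sets, and let $N_k=|\mathcal V_k|$. We assume $k\ge2$. In $\mathcal G_k=(\mathcal V_k,\mathcal E_k)$, two graphlets are adjacent if they share $k-1$ nodes. Degrees in $\mathcal G_k$ are at most $k^2\Delta$, and each node of $G$ lies in at most $(4\Delta)^k$ members of $\mathcal V_k$ [1, Lemma 2]. Let $P$ be the lazy simple walk on $\mathcal G_k$, and $\pi$ its stationary law. With $\|\cdot\|$ denoting total variation, let
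$$t_\epsilon(g)=\min\{t:\|P^t(g,\cdot)-\pi\|\le\epsilon\}.$$
See [16] for background on Markov chains.

*The random graph.* Fix an integer random variable $D$ with least value $\delta\ge3$ and greatest value $\Delta<\infty$. The graph $G$ is uniform among the simple graphs on $[n]$ with a prescribed number $n_d=n\Pr(D=d)+O(1)$ of nodes of each degree $d$ in the support of $D$, and no other degrees. Hidden constants depend only on $D$, and on the parameter $\beta$ where there is one. "W.h.p." and $o(\cdot)$ in the proofs refer to $n\to\infty$ with everything else fixed, unless another limit is named.

The configuration model $G^*$ assigns the degrees to nodes at random and matches the half-edges uniformly. It is simple with probability $\Omega(1)$, and is then distributed as $G$ [17]. W.h.p. $G$ has conductance $\Omega(1)$ [18], so $t(G)=\Theta(\log n)$. By [1, Theorem 2], for fixed $k$ the spectral gap of $P$ is then bounded below independently of $n$.

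*The tree.* Let $\Pr(\xi=d-1)=d\Pr(D=d)/\mathbb ED$ and $f(x)=\mathbb Ex^\xi$. Let $\tau>0$ be the unique solution of $\tau f'(1+\tau)=f(1+\tau)$, and put
$$z=\frac{\tau}{f(1+\tau)}=\frac1{f'(1+\tau)}.$$
Since $xf'(x)\ge(\delta-1)f(x)$, we have $z<\tau\le1/(\delta-2)\le1$.

Let $\mathbb T$ be the Galton–Watson tree with offspring law $\xi$. A *subtree* is always finite and contains the root. Let $a_j$ count the $j$-node subtrees of $\mathbb T$, and define
$$W_j=a_jz^j,\qquad Z_{\ge s}(y)=\sum_{j\ge s}a_jy^j,\qquad Z(y)=Z_{\ge1}(y),\qquad Z=Z(z).$$
If $Z_i(y)$ is the same sum for the tree rooted at the $i$-th child of the root, then
$$Z(y)=y\prod_{i=1}^{\xi}(1+Z_i(y)).\tag{1}$$

Let $\mathcal T$ be the Galton–Watson tree in which a node has $j$ children with probability $z\tau^{j-1}\mathbb E\binom\xi j$. These probabilities have sum 1 and mean 1. Multiplying them over the nodes of a plane tree shows that, for any function $\Psi\ge0$ of the shape,
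$$\mathbb E\sum_{g\text{ subtree of }\mathbb T}z^{|g|}\Psi(g)=\tau\,\mathbb E\Psi(\mathcal T).\tag{2}$$
Hence $\mathbb EZ=\tau$, and $\mathbb EW_j=\tau\Pr(|\mathcal T|=j)=\Theta(j^{-3/2})$ by [19].

**Definition 1.** With $Y=z\prod_{i=2}^{\xi}(1+Z_i)$, let
$$h=-\mathbb E[\xi Y\ln Y]\in[-\infty,\infty),\qquad \gamma=\ln z+\frac1\tau\,\mathbb E\big[(1+Z)\ln(1+Z)-Z\ln Z\big].$$

For regular graphs, $h=\ln(\delta-1)$ and $\gamma=0$.

*From the tree to the graph.* An *arc* $e=(u,v)$ is an oriented edge, with tail $u$ and head $v$. Let $\mathcal A_j(e)$ be the set of $j$-graphlets containing $v$ but not $u$, and let $W_j(e)=z^j|\mathcal A_j(e)|$. Both $G$ and $G^*$ converge locally [17]. That is, for fixed $r$, w.h.p. all but $o(n)$ balls of radius $r$ induce trees. Also, the average over arcs of any bounded function of the first $r$ levels beyond the arc tends in probability to its mean on $\mathbb T$.

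We also need a quantitative version. An *experiment of length $Q$* is a randomized procedure that ignores node names and starts from $\emptyset$ or from a graphlet of at most $Q$ nodes. It makes at most $Q$ moves, each of which reads the adjacency list of a known node or draws a uniform node. It returns a number in $[-1,1]$.

**Lemma 1.** *There are numbers $\alpha_j=\Theta(z^{-j}j^{-5/2})$ with the following property. Let $\Psi(g)$ be the mean result in $G^*$ of an experiment of length $Q\le\sqrt n$ started from $g$. Then, for $1\le j\le Q$,*
$$\mathbb E\Psi(\emptyset)=\Psi_0+O(Q^2/n),\qquad \mathbb E\sum_{g\in\mathcal V_j}\Psi(g)=n\alpha_j\big(\Psi_j+O(Q^2/n)\big),$$
*where $\Psi_0$ and $\Psi_j$ do not depend on $n$.*

**Proof.** A *pattern* is a tree on $[j]$, together with degrees $d_1,\dots,d_j$ and a choice of the half-edges used by its edges. If it has $j_d$ nodes of degree $d$ and $G^*$ has $m$ edges, its expected number of embeddings is
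$$\frac{\prod_d n_d(n_d-1)\cdots(n_d-j_d+1)}{(2m-1)(2m-3)\cdots(2m-2j+3)}=n\,\frac{\prod_i\Pr(D=d_i)}{(\mathbb ED)^{j-1}}\big(1+O(j^2/n)\big).$$
Let $\alpha_j$ be the sum of the last fraction over all patterns, divided by $j!$.

Given an embedding, the other half-edges are matched uniformly. Reveal them as the experiment proceeds. Each revealed or drawn node was seen before with probability $O(Q/n)$, and its degree law is within $O(Q/n)$ of the limiting one. Up to error $O(Q^2/n)$, the embedded nodes therefore span no further edge, and the experiment explores a random forest whose law does not depend on $n$. The same holds from $\emptyset$. Each spanning tree of each graphlet arises from exactly $j!$ embeddings, so both formulas follow.

In particular $N_j/n\to\alpha_j$ in probability. A $j$-graphlet that is a tree lies in $\mathcal A_j(e)$ for between $j$ and $\Delta j$ arcs. Thus $j\alpha_j=\Theta(\mathbb Ea_j)$. □

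Consequently, for fixed $k$, w.h.p.
$$N_k=\Theta(nz^{-k}k^{-5/2}),\qquad \max_g\pi(g)=O(k^{9/2}z^k/n),\tag{3}$$
and a set of graphlets has $\pi$-mass $o(1)$ exactly when it has size $o(n)$.

## 2. The phases of a degree distribution

**Theorem 1.**

*(a) We have $\gamma\ge0$, and $\gamma>0$ if and only if $h<0$.*

*(b) If $\Delta\le\frac12(\delta-2)\ln(\delta-2)$, then $h>0$.*

*(c) For all integers $\delta\ge3$ and $\Delta\ge4\delta\ln(7\delta)+3$, some distribution on $\{\delta,\Delta\}$ has $h<0$.*

The proof rests on a moment bound. For $0<p\le2$ define
$$\phi_p(x)=(1+x)^p-x^p=p\int_x^{x+1}u^{p-1}du,\qquad c_p=\mathbb E\phi_p(Z).$$
The function $\phi_p$ decreases if $p<1$, and $0\le\phi_p'\le p$ if $p\ge1$. Since $Z\ge z$ and $\mathbb EZ<\infty$, the function $c_p$ is smooth on $(0,2)$. At $p=1$ it has value 1 and derivative $\tau(\gamma-\ln z)$.

**Lemma 2.** *Let $b>0$ satisfy $y^pf(b+c_p)\le b$. Suppose that either $1\le p\le2$ and $y\le z$, or $p<1$, $y\ge z$ and $b\ge\tau^p$. Then $\mathbb EZ(y)^p\le b$.*

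**Proof.** Iterate $X^{(r+1)}=y\prod_{i\le\xi}(1+X^{(r)}_i)$ on $\mathbb T$. Start from $X^{(0)}=0$ in the first case and from $X^{(0)}=Z$ in the second. By (1), $X^{(r)}\le Z$ in the first case and $X^{(r)}\ge Z$ in the second. Either way, $\mathbb E\phi_p(X^{(r)})\le c_p$. We have $\mathbb E(X^{(0)})^p\le b$, by Jensen's inequality in the second case. Inductively,
$$\mathbb E(X^{(r+1)})^p=y^pf\big(\mathbb E(X^{(r)})^p+\mathbb E\phi_p(X^{(r)})\big)\le b.$$
Finally, $X^{(r)}$ is at least the contribution to $Z(y)$ of the subtrees of height less than $r$. Let $r\to\infty$. □

**Proof of Theorem 1.** Put $x_p=\mathbb E(1+Z)^p=\mathbb EZ^p+c_p$ and $\psi(p)=\mathbb E[\xi Y^p]=z^pf'(x_p)$. Then $\psi(1)=1$. By monotone convergence, $(\psi(p)-1)/(1-p)\to h$ as $p\uparrow1$. Also, $Y\ln Y\le(Y^p-Y)/(p-1)$ for $p>1$. So $h>0$ whenever $\psi(p)<1$ for some $p>1$.

(a) Let $U_p(x)=z^pf(x)-x+c_p$. Let $x_p^*$ be its minimizer on $(0,\infty)$, and let $F(p)=U_p(x_p^*)$. Both are smooth in $p$, with
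$$x_1^*=1+\tau,\qquad F(1)=0,\qquad F'(1)=\tau\gamma.$$
For $p<1$, equation (1) gives $U_p(x_p)=0$, while $U_p'(x_p)=\psi(p)-1$. As $p\uparrow1$, both $x_p$ and $x_p^*$ tend to $1+\tau$. Taylor expansion at $x_p^*$ then yields
$$F(p)=-(1+o(1))\frac{(\psi(p)-1)^2}{2zf''(1+\tau)}.\tag{4}$$
Hence $\gamma\ge0$. If $\gamma>0$, then $|\psi(p)-1|$ has order $\sqrt{1-p}$, so $h=-\infty$.

If $\gamma=0$, then (4) shows that $h$ is finite and $F''(1)=-h^2/(zf''(1+\tau))$. Suppose also that $h\ne0$. Then $F(p)<0$ for some $p\in(1,2)$. So $b=x_p^*-c_p$ satisfies $z^pf(b+c_p)<b$. Lemma 2 and (1) give $\mathbb EZ^p\le z^pf(b+c_p)<b$, that is, $x_p<x_p^*$. Therefore
$$\mathbb EZ^p<\infty\quad\text{and}\quad\psi(p)<1\qquad\text{for some }p\in(1,2),\tag{5}$$
and so $h>0$. This proves (a), and shows that $h>0$ implies (5).

(b) The hypothesis gives $ze^{2\tau\Delta}<1$. Since $c_2=1+2\tau$,
$$z^2f(\tau+c_2)\le z^2f(1+\tau)e^{2\tau\Delta}<\tau.$$
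Lemma 2 gives $x_2\le1+3\tau$. Thus $\psi(2)\le ze^{2\tau\Delta}<1$.

(c) As the mass of $D$ moves from $\delta$ to $\Delta$, the quantity $(1+\tau)/\tau$ moves continuously from $\delta-1$ to $\Delta-1$. Choose $D$ so that it equals $2\delta$. Let $\tilde\xi$ have the law of $\xi$ reweighted by $(1+\tau)^\xi$. Then $\mathbb E\tilde\xi=(1+\tau)/\tau=2\delta$.

It follows that $\theta=\Pr(\tilde\xi=\Delta-1)$ satisfies $\delta\le\theta(\Delta-1)\le2\delta$. In particular $\theta\le1/2$, so $f(1+\tau)\le2(1+\tau)^{\delta-1}\le2\sqrt e$ and $1/z\le7\delta$. Jensen's inequality given $\xi$, together with $\ln(1+\tau)\ge1/(2\delta)$, now gives
$$-h\ge\ln z+\ln(1+\tau)\frac{\mathbb E[\tilde\xi(\tilde\xi-1)]}{\mathbb E\tilde\xi}\ge-\ln(7\delta)+\frac{\Delta-2}{4\delta}>0.\qquad\square$$

The later sections use two more moment estimates. Write $y(p,\beta)=ze^{-\beta(p-1)/p}$.

**Lemma 3.** *Let $\beta>0$ and $\beta\ne\gamma$. There is $p\in(0,2)$, with $p>1$ if $\beta>\gamma$ and $p<1$ otherwise, such that $\mathbb EZ(y(p,\beta))^p\le1$. In particular, $\mathbb EW_j^p\le e^{\beta(p-1)j}$ for all $j$.*

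**Proof.** At $p=1$, the function $z^pe^{-\beta(p-1)}f(\tau^p+c_p)-\tau^p$ vanishes and has derivative $\tau(\gamma-\beta)$. So it is negative for $p$ close to 1 on the stated side. Apply Lemma 2 with $b=\tau^p\le1$. □

Call $\beta$ *admissible* if $\beta>\gamma$, or if $\beta=0$ and $h>0$.

**Lemma 4.** *If $\beta$ is admissible, then for some $p\in(1,2)$ we have $\mathbb EZ_{\ge s}(y(p,\beta))^p=O(s^{-1/2})$ for all $s\ge1$.*

**Proof.** If $\beta>\gamma$, apply Lemma 3 to a number in $(\gamma,\beta)$. The $L^p$ norm of $a_jy(p,\beta)^j$ then decays exponentially in $j$, which suffices.

Now let $\beta=0$ and $h>0$, and take $p$ from (5). Put $Z'=Z(ze^{-1/s})$ and $M=\mathbb EZ^p-\mathbb E(Z')^p<\infty$. By (1) and the convexity of $f$,
$$M\le O(1/s)+\psi(p)\big(x_p-\mathbb E(1+Z')^p\big)\le O(1/s)+\psi(p)\big(M+p\,\mathbb E(Z-Z')\big).$$
Since $\mathbb EW_j=O(j^{-3/2})$, we have $\mathbb E(Z-Z')=O(s^{-1/2})$. As $\psi(p)<1$, this gives $M=O(s^{-1/2})$. Finally,
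$$\big((1-e^{-1})Z_{\ge s}(z)\big)^p\le(Z-Z')^p\le Z^p-(Z')^p.\qquad\square$$

## 3. A lower bound on the mixing time when $h<0$

**Theorem 2.** *Suppose $h<0$. There is $c>0$ such that, for every sufficiently large fixed $k$, w.h.p. all but $o(n)$ graphlets $g\in\mathcal V_k$ satisfy $t_{1/4}(g)\ge e^{ck}t(G)$.*

**Proof.** By Lemma 3 with $\beta=\gamma/2$ and Markov's inequality, $\Pr(W_k>e^{-\kappa k})\le e^{-\kappa k}$ for a constant $\kappa>0$. Fix an integer $M$ with $e^{\kappa M}\ge8\Delta^3$. Assume $k\ge M$, and put $r=\lceil k/M\rceil$, so that $Mr\le2k$.

Let $\mathcal A^\circ(e)$ consist of the members of $\mathcal A_k(e)$ within which every node is at distance less than $r$ from the head of $e$. Call $e$ *wide* if $z^k|\mathcal A^\circ(e)|>e^{-\kappa k}$. A *corridor* is a non-backtracking path of $Mr$ wide arcs. Let $B$ be the set of graphlets $g$ satisfying at least one of the following:

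1. the nodes within distance $5k$ of $g$ do not induce a tree;
2. $g\in\mathcal A_k(e)\setminus\mathcal A^\circ(e)$ for some arc $e$;
3. $g\in\mathcal A^\circ(e)$ for some arc $e$ that is not wide;
4. $g$ contains the first node of a corridor.

We bound $z^k|B|/n$ by local convergence. The first case contributes $o(1)$ and the third $O(e^{-\kappa k})$. For the second, use (2) and the bound $\Pr(\operatorname{height}(\mathcal T)\ge r\mid|\mathcal T|=k)=O(e^{-\Omega(r^2/k)})$ of [20].

For the fourth, consider every $r$-th arc of a fixed descending path in $\mathbb T$. The events that these arcs are wide depend on disjoint sets of offspring variables. So the expected number of corridors starting with a given arc is at most $\Delta^{2k}e^{-\kappa Mk}\le(8\Delta)^{-k}$. Each corridor accounts for at most $(4\Delta)^k$ graphlets. By (3), there is thus $\kappa'>0$ such that, for large $k$, w.h.p. $\pi(B)\le e^{-\kappa'k}$.

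Next we show that a path in $\mathcal G_k$ that starts at $g$ and avoids $B$ never reaches a graphlet at distance more than $2k$ from $g$ in $G$. Otherwise, stop at the first such graphlet $g'$. The whole path lies in the tree induced by the nodes within distance $5k$ of $g$. Let $e=(u,v)$ be any arc of the shortest path from $g$ to $g'$ in that tree.

Consider the first graphlet on the path that lies entirely on the head side of $e$. Its predecessor meets both sides, so it contains $u$ and $v$, and the node dropped must be $u$. This graphlet therefore belongs to $\mathcal A_k(e)$. As it is outside $B$, the arc $e$ is wide. Hence a corridor starts in $g$, contradicting $g\notin B$.

A trajectory with $J$ visits to $B$ thus travels distance $O(k(J+1))$. Run the stationary walk for $T=\lceil e^{\kappa'k/2}\ln n\rceil$ steps. The spectral gap bounds the variance of $J$ by $T$ times a function of $k$. So $J\le2e^{-\kappa'k/2}\ln n$ with probability $1-o(1)$. For large $k$, the walk then ends within distance $\frac12\log_\Delta n$ of its start, in a set of $\pi$-mass $o(1)$. By Markov's inequality, $\|P^T(g,\cdot)-\pi\|=1-o(1)$ for all but $o(n)$ starts $g$. Since $t(G)=O(\log n)$, the theorem follows. □

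## 4. An upper bound on the mixing time when $h>0$

**Theorem 3.** *Suppose $h>0$. There is $C$ such that, for all fixed $k\ge2$ and $\epsilon\in(0,1/2)$, w.h.p. all but $o(n)$ graphlets $g\in\mathcal V_k$ satisfy $t_\epsilon(g)\le(k/\epsilon)^Ct(G)$.*

We first show that most subtrees of $\mathbb T$ can be taken apart with low congestion. A *peeling* of a subtree $g$ is a sequence $g=g_{|g|}\supset\dots\supset g_1\supset g_0=\emptyset$, where $g_i$ is an $i$-node subtree for $i\ge1$. The sets $g_i$ are its *stages*.

**Definition 2.** Consider a family $\mathcal F$ of subtrees with at most $k$ nodes, each with a chosen peeling. It is *$K$-light* if, for every subtree $X$,
$$\sum_{g\in\mathcal F:\ X\text{ is a stage of }g}z^{|g|}\le Kz^{|X|}.$$
The *residue* $R_K$ of a rooted tree is the minimum, over $K$-light families, of $\sum_{|g|\le k,\ g\notin\mathcal F}z^{|g|}$.

The residue depends only on the first $k$ levels of the tree.

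**Lemma 5.** *If $\beta$ is admissible and $\eta\in(0,1/2)$, then $\mathbb ER_K(\mathbb T)\le\eta$ for some $K=(k/\eta)^{O(1)}e^{\beta k}$.*

**Proof.** Peel $g$ in post-order. At each node, process the children in decreasing order of their number of descendants in $g$, breaking ties from left to right.

Let $X$ be the stage at which a node $x$ is about to be deleted. Let $x=v_0,v_1,\dots,v_\ell$ be the path to the root. Let $s_i$ and $\bar s_i$ count the descendants of $v_i$, itself included, in $X$ and in $g$ respectively. Define
$$A(X,x)=\sum_{i<\ell}s_i^{-1/2}.$$
Call $g$ *tame* if $|g|\le k$ and $A(X,x)\le A_0$ at every step, where $A_0$ is chosen below.

*Most subtrees are tame.* By (2) we can work with $\mathcal T$, using its spinal decomposition (see [12, Section 2.2]). The expected sum of a function over the nodes at depth $\ell$ equals its expectation at $v_0$ in the following tree. The node $v_0$ is the root of a copy of $\mathcal T$. Each of $v_1,\dots,v_\ell$ has a size-biased number of children, of which a uniform one is on the spine. The other children are the roots of independent copies of $\mathcal T$.

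Reveal this tree upwards from $v_0$. The part below $v_i$ determines $s_i$ and $\bar s_i$. Let $I_i$ indicate that $v_{i+1}$ has another child with at least $s_i$ descendants. Given the part below $v_i$, this has probability at least $2\kappa s_i^{-1/2}$, for a constant $\kappa>0$. The conditional mean of $2^{-I_i}$ is then at most $\exp(-\kappa s_i^{-1/2})$. Therefore
$$\mathbb E\big[2^{-\sum_iI_i}e^{\kappa A(X,x)}\big]\le1.$$

Suppose $I_i=1$. If the other child is processed after $v_i$, then $s_{i+1}\ge2s_i$. If it is processed before $v_i$, then $\bar s_{i+1}\ge2\bar s_i$. Both sequences are nondecreasing, so $\sum_iI_i\le2\log_2k$ when the tree has at most $k$ nodes.

Apply Markov's inequality and sum over $\ell<k$. The subtrees with at most $k$ nodes that are not tame have expected total weight $\sum z^{|g|}$ at most $k^3e^{-\kappa A_0}$. Choose $A_0=O(\log(k/\eta))$ to make this at most $\eta/2$.

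*Most tame subtrees have small loads.* Define the load $L(X)$ as the sum of $z^{|g|-|X|}$ over the tame $g$ with stage $X$. Take $p$ from Lemma 4 and let $y=y(p,\beta)\le z$.

If $x$ is deleted next from $X$, then $g\setminus X$ consists of trees rooted at children $u\notin X$ of the nodes $v_i$. By the order of the peeling, each tree attached to $v_i$ has at least $s_{i-1}$ nodes, where $s_{-1}=1$. Hence
$$L(X)\le(z/y)^k\sum_{x:\,A(X,x)\le A_0}\ \prod_{i=0}^{\ell}\ \prod_{\substack{u\notin X\\u\text{ child of }v_i}}\big(1+Z^u_{\ge s_{i-1}}(y)\big),$$
where $x$ ranges over leaves of $X$, and $Z^u$ refers to the tree rooted at $u$.

Condition on $X\subseteq\mathbb T$ and on the offspring numbers of its nodes. The factors in each product are then independent. By Lemma 4,
$$\mathbb E(1+Z_{\ge s}(y))^p\le1+p\,\mathbb EZ_{\ge s}(y)+\mathbb EZ_{\ge s}(y)^p\le e^{O(s^{-1/2})}.$$
So the conditional mean of $L(X)^p$ is at most $M=k^pe^{O(A_0+1)}e^{\beta(p-1)k}$.

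Let $\mathcal F$ consist of the tame subtrees whose nonempty stages all have load at most $K$. This family is $K$-light. The tame subtrees outside it have expected weight at most
$$\mathbb E\sum_Xz^{|X|}L(X)\mathbf 1_{L(X)>K}\le\tau MK^{1-p}.$$
Take $K=(2M/\eta)^{1/(p-1)}$. □

We also need that few arcs have too few graphlets beyond them.

**Lemma 6.** *If $h>0$ and $\theta\in(0,1/2)$, then $\Pr(W_k<\omega)\le\theta$ for some $\omega=(\theta/k)^{O(1)}$.*

**Proof.** Take $p$ from (5). Since $W_j\le Z$, Hölder's inequality gives
$$\tfrac12\mathbb EW_j\le(\mathbb EZ^p)^{1/p}\Pr\big(W_j\ge\tfrac12\mathbb EW_j\big)^{1-1/p}.$$
So, for some constant $C$, we have $\Pr(W_j\ge k^{-C})\ge k^{-C}$ for all $j\le k$. Put $\ell=\lceil\log_2(k^C/\theta)\rceil$ and $\omega=z^\ell k^{-C}$.

If $k\le\ell$, then $W_k\ge z^k\ge\omega$. Otherwise, $W_k\ge z^\ell W^u_{k-\ell}$ for each of the at least $2^\ell$ nodes $u$ at depth $\ell$. Their trees are independent, so $\Pr(W_k<\omega)\le(1-k^{-C})^{2^\ell}\le\theta$. □

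The next lemma transfers the expansion of $G$ to $\mathcal G_k$ with polynomial loss.

**Lemma 7.** *Suppose $h>0$, and fix $k$ and $\epsilon\in(0,1/2)$. For some $\lambda=(\epsilon/k)^{O(1)}$, the following holds w.h.p. Whenever probability measures $(\mu_g)_{g\in\mathcal V_k}$ on a finite set satisfy*
$$\frac{z^k}n\sum_{gg'\in\mathcal E_k}\|\mu_g-\mu_{g'}\|\le\lambda,$$
*there is a probability measure $\bar\mu$ with $\sum_g\pi(g)\|\mu_g-\bar\mu\|\le\epsilon/4$.*

**Proof.** Let $\theta$ be small, to be fixed at the end. Take $\omega$ from Lemma 6, and take $K$ from Lemma 5 with $\beta=0$ and $\eta=\theta^2\omega$.

Call an arc $e$ *good* if the ball of radius $2k$ around its head induces a tree, $W_k(e)\ge\omega$, and the tree beyond $e$ has residue at most $\theta\omega$. By Markov's inequality and local convergence, w.h.p. at most a $3\theta$ fraction of the arcs are not good. For each good arc, fix a $K$-light family $\mathcal F(e)$ attaining the residue. It contains all but a $\theta$ fraction of $\mathcal A_k(e)$.

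Call two distinct arcs *linked* if they are opposite or share their tail. For linked good arcs, let $\rho(e,e')$ be the average of $\|\mu_g-\mu_{g'}\|$ over $g\in\mathcal A_k(e)$ and $g'\in\mathcal A_k(e')$. For other linked pairs, let $\rho(e,e')=1$.

*Paths between linked arcs.* Let $e=(u,v)$ and $e'$ be linked and good. Take $k$-node members $g\in\mathcal F(e)$ and $g'\in\mathcal F(e')$. If $e'=(v,u)$, join them in $\mathcal G_k$ by the path $g_{k-i}\cup g'_i$, for $0\le i\le k$. If $e'=(u,v')$, join them through the graphlets $g_{k-i}\cup\{u\}\cup g'_{i-1}$, for $1\le i\le k$.

Given $e$ and $e'$, a graphlet on such a path determines the two stages $X,X'$, and $|X|+|X'|\ge k-1$. At most $Kz^{|X|-k}$ choices of $g$ have stage $X$. This includes $X=\emptyset$, because every peeling passes through the one-node subtree. So at most $K^2z^{-k-1}$ pairs $(g,g')$ use any given edge of $\mathcal G_k$, while $\rho(e,e')$ averages over at least $\omega^2z^{-2k}$ pairs.

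Every graphlet on these paths contains $u$ or a neighbor of $u$. Hence each edge of $\mathcal G_k$ serves $O(k)$ linked pairs. The triangle inequality along the paths gives
$$\frac1n\sum_{e,e'\text{ linked}}\rho(e,e')=O(\Gamma),\qquad\text{where }\Gamma=\theta+kK^2\omega^{-2}\lambda.\tag{6}$$

*Projection to $G$.* Let $\mu_e$ be the average of $\mu_g$ over $\mathcal A_k(e)$, or any probability measure if that set is empty. By convexity, $\|\mu_e-\mu_{e'}\|\le\rho(e,e')$ for linked arcs. Choose one arc $e_v$ out of each node $v$, and let $\bar\mu$ be the average of the $\mu_{e_v}$.

Applying the conductance bound for $G$ to the level sets of each coordinate yields
$$\sum_v\|\mu_{e_v}-\bar\mu\|=O\Big(\sum_{uv\in E(G)}\|\mu_{e_u}-\mu_{e_v}\|\Big).$$
In the sequence $e_u,(u,v),(v,u),e_v$, consecutive arcs are equal or linked. So, by (6), $\|\mu_e-\bar\mu\|$ has average $O(\Gamma)$ over all arcs.

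Let $r(e)\in[0,1]$ be the average of $\|\mu_g-\bar\mu\|$ over $\mathcal A_k(e)$, or 0 if that set is empty. If $\bar e$ is the opposite arc, then $r(e)\le\rho(e,\bar e)+\|\mu_{\bar e}-\bar\mu\|$. Thus $r$ also has average $O(\Gamma)$.

With $p$ as in (5), w.h.p. $W_k(e)^p$ has average $O(1)$. Every graphlet lies in some $\mathcal A_k(e)$, so (3) and Hölder's inequality give
$$\sum_g\pi(g)\|\mu_g-\bar\mu\|\le\frac{O(k^{9/2})}n\sum_eW_k(e)r(e)=O\big(k^{9/2}\Gamma^{1-1/p}\big).$$
Let $\theta$ be a sufficiently high power of $\epsilon/k$, and let $\lambda=\theta\omega^2/(kK^2)$. □

**Proof of Theorem 3.** Let $(X_t)$ be the stationary walk, and let $H_t$ be the entropy of $X_t$ given $X_0$. Then $H_0=0$, $H_t\le\ln N_k\le2\ln n$ for large $n$, and
$$H_{t+1}-H_t=\mathbb E\,\mathrm{KL}\big(P^t(X_1,\cdot)\,\big\|\,P^{t+1}(X_0,\cdot)\big).$$
For any $T$, some $t<T$ has increment at most $2\ln n/T$. For this $t$, put $\mu_g=P^t(g,\cdot)$. By Pinsker's inequality,
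$$\mathbb E\|\mu_{X_1}-P^{t+1}(X_0,\cdot)\|\le\sqrt{\ln n/T}.$$
The walk stays put with probability $1/2$, so the same bound, doubled, holds with $\mu_{X_0}$ in place of $\mu_{X_1}$. Therefore
$$\frac1{2|\mathcal E_k|}\sum_{gg'\in\mathcal E_k}\|\mu_g-\mu_{g'}\|=\mathbb E\|\mu_{X_0}-\mu_{X_1}\|\le3\sqrt{\ln n/T}.$$
By (3), $|\mathcal E_k|z^k/n=O(1)$. So Lemma 7 applies for some $T=O(\lambda^{-2}\ln n)$.

Since $\sum_g\pi(g)\mu_g=\pi$, we get $\|\bar\mu-\pi\|\le\epsilon/4$. Hence $\chi(g)=\|\mu_g-\pi\|$ has $\pi$-mean at most $\epsilon/2$.

Finally, let $s=\lceil\ln\ln n\rceil$. By convexity, $\|P^{s+t}(g,\cdot)-\pi\|\le(P^s\chi)(g)$. The spectral gap makes the variance of $P^s\chi$ tend to zero. Thus $t_\epsilon(g)\le s+T$ for all but $o(n)$ graphlets, and $t(G)=\Omega(\log n)$ completes the proof. □

## 5. A lower bound on the cost of any sampler

A *query* names any node of $G$ and returns its adjacency list. An algorithm may know $n$ and the degree counts, and may use unlimited computation between queries.

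**Theorem 4.** *Let $0<\beta<\gamma$. There is $C$, depending only on $D$, such that the following holds for $n\ge C^k$. If a randomized algorithm makes at most $e^{\beta k}$ queries, then its output law has expected distance at least $1-O(e^{-\Omega(k)})$ from the uniform law on $\mathcal V_k$.*

**Proof.** It suffices to work in $G^*$. Fix $\beta<\beta_1<\beta_2<\gamma$. An *anchor* is an arc or a node. An arc $e$ *covers* $\mathcal A_k(e)$, and a node covers the $k$-graphlets containing it. The *weight* of an anchor is $z^k$ times the number of graphlets it covers. Call an anchor *ordinary* if its weight is at most $e^{\beta_1k}$. Let $\mathcal O$ be the set of graphlets covered by at least one ordinary anchor.

*Few graphlets are in $\mathcal O$.* In the local limit, the weight $W$ of an arc is $W_k$. The weight of a node is the same quantity for a root with $D$ children. Apply Lemma 3 to $\beta_2$, and use (1) at the root. In both cases we get $\mathbb EW=O(1)$ and $\mathbb EW^p=O(e^{-\beta_2(1-p)k})$ for some $p<1$. Hence
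$$\mathbb E\big[W\mathbf 1_{W\le e^{\beta_1k}}\big]\le e^{\beta_1(1-p)k}\,\mathbb EW^p=O(e^{-\Omega(k)}).$$
Weights are at most $(4\Delta)^k$, and an experiment of length $O(\Delta^k)$ computes them. For large $C$, Lemma 1 therefore gives $\mathbb E|\mathcal O|=O(nz^{-k}e^{-\Omega(k)})$.

Similarly, $N_k/(n(4\Delta)^k)$ is the mean result of such an experiment started from $\emptyset$. Apply Lemma 1 to one run and to the product of two runs, which are independent in the limit. This gives $\operatorname{Var}(N_k/n)=O((4\Delta^2)^{2k}/n)$. So $N_k\ge n\alpha_k/2$ except with probability $O(e^{-\Omega(k)})$. It follows that $\mathbb E[|\mathcal O|/N_k]=O(e^{-\Omega(k)})$.

*The algorithm rarely outputs any other graphlet.* With $k$ more queries, we may assume that it queries every node of its output. Let $Q=e^{\beta k}+k$. At each query, expose the ball of radius $k$ around the queried node, but show the algorithm only the answer.

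Node names are uniformly random. So a name that the algorithm has not seen belongs to a uniform node among those it has not seen. As in Lemma 1, up to error $O(Q^2\Delta^{2k}/n)$, the process takes place on a forest of independent trees. Each query to an unseen name starts a new tree.

When a root is first queried, its tree is independent of all earlier answers. When another node $v$ is first queried, the same is true of the tree below $v$. Associate with the query the root in the first case, and the arc from the parent of $v$ to $v$ in the second. By Markov's inequality, all these anchors are ordinary except with probability $O(Qe^{-\beta_1k})$.

If the output is a $k$-graphlet, it is covered by the anchor of its node closest to the root. So it lies in $\mathcal V_k\setminus\mathcal O$ with probability $O(e^{-\Omega(k)})$, although this set has expected uniform mass $1-O(e^{-\Omega(k)})$. □

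## 6. A matching upper bound

Let $\mathcal S=\{\emptyset\}\cup\mathcal V_1\cup\dots\cup\mathcal V_k$ and $q=1/(2k(\Delta+1))$. Define a walk $\hat P$ on $\mathcal S$ as follows.

* From a nonempty state, make each one-node deletion that stays in $\mathcal S$ with probability $q$. Make each one-node addition that stays in $\mathcal S$ with probability $qz$.
* From $\emptyset$, move to a uniform node with probability $qz$.
* Otherwise, stay put.

This walk is lazy, and it is reversible for the weights $w(\emptyset)=1$ and $w(g)=z^{|g|}/n$. Treating $z$ as a known constant, a step takes at most one query and $k^{O(1)}$ operations. The sampler makes independent runs of $T$ steps from $\emptyset$, and returns the first final state that has $k$ nodes. We set $T$ and the number of runs in the proof.

**Theorem 5.** *Let $\beta>\gamma$, or let $\beta=0$ if $h>0$. There is $C$ with the following property. Let $k\ge2$, $\epsilon\in(0,1/2)$, $Q=(k/\epsilon)^Ce^{\beta k}$ and $n\ge Q^2$. Then the sampler takes at most $Q$ steps and, with probability at least $1-\epsilon$ over $G$, its output is within $\epsilon$ of uniform on $\mathcal V_k$.*

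Together with Theorem 4, this identifies $\gamma$ as the optimal exponent. If $h>0$, it gives time polynomial in $k/\epsilon$ whenever $k/\epsilon\le n^{1/(2C)}$.

When $k$ is much larger than $\log n$, balls of radius $k$ are far from being trees, so Lemma 5 does not describe them. We therefore bound the error as $n\to\infty$ first. We then observe that short experiments measure this error, which carries the bound to all $n\ge Q^2$.

**Proof.** Let $\eta$ be a sufficiently high power of $\epsilon/k$. Take $K\ge1$ from Lemma 5, and let $T=\lceil k^3K/\eta\rceil$. Put
$$\zeta=1+\sum_{j=1}^k\alpha_jz^j=\Theta(1),\qquad \sigma=\alpha_kz^k/\zeta=\Theta(k^{-5/2}).$$
Let $\chi(x)=\hat P^T(x,\emptyset)\in[0,1]$. Reversibility gives $\hat P^T(\emptyset,x)=w(x)\chi(x)$. We measure the error by
$$V=\sum_{x\in\mathcal S}w(x)\big(\chi(x)-1/\zeta\big)^2+\big(\hat P^T(\emptyset,\mathcal V_k)-\sigma\big)^2.$$

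*The limit $n\to\infty$.* Work in $G^*$, with $k$ and $\eta$ fixed. We have $\chi=\hat P^T\mathbf 1_\emptyset$, the vector $\mathbf 1_\emptyset$ has norm 1 in $\ell^2(w)$, and the spectrum of $\hat P$ lies in $[0,1]$. Summing over all allowed deletions,
$$q\sum_{X,v}w(X)\big(\chi(X)-\chi(X\setminus\{v\})\big)^2=\langle\chi,(I-\hat P)\chi\rangle_w\le\max_{0\le s\le1}s^{2T}(1-s)\le\frac1{2T}.\tag{7}$$

For each arc $e$ whose ball of radius $2k$ induces a tree, take a $K$-light family $\mathcal F(e)$ attaining the residue. By Lemma 5 and local convergence, w.h.p. the nonempty states in none of these families have total $w$-weight $O(\eta)$.

For each remaining graphlet $g$, use its peeling in one such family to write
$$\big(\chi(g)-\chi(\emptyset)\big)^2\le k\sum_i\big(\chi(g_i)-\chi(g_{i-1})\big)^2.$$
A nonempty $X$ can be a stage for at most $\Delta k$ arcs. So the graphlets peeled through $X$ have total weight at most $\Delta kKw(X)$. By (7), w.h.p.
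$$\sum_xw(x)\big(\chi(x)-\chi(\emptyset)\big)^2=O(\eta+k^3K/T)=O(\eta).$$

Replacing $\chi(\emptyset)$ by the $w$-mean of $\chi$ can only decrease this sum. That mean is $1/w(\mathcal S)$, which tends to $1/\zeta$. Hence the first term of $V$ is $O(\eta)$ w.h.p. So is the second, by Cauchy–Schwarz and $w(\mathcal V_k)/\zeta\to\sigma$. As $V$ is bounded independently of $n$, we obtain $\limsup_n\mathbb EV=O(\eta)$.

*Finite $n$.* Run two independent $T$-step walks from $x$, ending at $X$ and $X'$. Return
$$(\mathbf 1_{X=\emptyset}-1/\zeta)(\mathbf 1_{X'=\emptyset}-1/\zeta).$$
This is an experiment of length $O(T)$ that does not depend on $n$, and its mean result is $(\chi(x)-1/\zeta)^2$. The second term of $V$ is obtained in the same way from two runs started at $\emptyset$. Applying Lemma 1 to each size $j\le k$ and summing gives
$$\mathbb EV=\lim_{n\to\infty}\mathbb EV+O(\zeta T^2/n)=O(\eta)$$
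for every $n\ge Q^2$, if $C$ is large. Lemma 1 also gives $\mathbb Ew(\mathcal V_k)=O(1)$. Both bounds pass from $G^*$ to $G$ at the cost of a constant factor.

*The output.* By Cauchy–Schwarz,
$$\Lambda:=\sum_{g\in\mathcal V_k}\Big|\hat P^T(\emptyset,g)-\frac{z^k}{n\zeta}\Big|\le\sqrt{w(\mathcal V_k)\,V}.$$
Thus $\Lambda$ and $\sqrt V$ both have mean $O(\sqrt\eta)$. With probability $1-O(\eta^{1/4})\ge1-\epsilon$ over $G$, both are at most $\eta^{1/4}\le\epsilon\sigma/4$.

For such a graph, a run ends in $\mathcal V_k$ with probability at least $\sigma/2$. Given that it does, its final state is within $2\Lambda/\sigma\le\epsilon/2$ of uniform. Finally, the probability that $\lceil2\sigma^{-1}\ln(2/\epsilon)\rceil$ runs all fail is at most $\epsilon/2$. These runs take $(k/\epsilon)^{O(1)}e^{\beta k}$ steps in total. □

## References

[1] M. Agostini, M. Bressan, S. Haddadan, Mixing time bounds for graphlet random walks, Inf. Process. Lett. 152 (2019) 105851.

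[2] M.A. Bhuiyan, M. Rahman, M. Rahman, M. Al Hasan, GUISE: uniform sampling of graphlets for large graph analysis, in: IEEE ICDM 2012, pp. 91–100.

[3] M. Bressan, Efficient and near-optimal algorithms for sampling small connected subgraphs, arXiv:2007.12102; short version in: ACM STOC 2021.

[4] M. Bressan, F. Chierichetti, R. Kumar, S. Leucci, A. Panconesi, Motif counting beyond five nodes, ACM Trans. Knowl. Discov. Data 12 (4) (2018) 48.

[5] M. Bressan, T-H.H. Chan, Q. Kuang, M. Sozio, An efficient streaming algorithm for approximating graphlet distributions, arXiv:2604.25400.

[6] A. Read-McFarland, D. Štefankovič, The hardness of sampling connected subgraphs, in: LATIN 2020.

[7] A. Blanca, S. Cannon, W. Perkins, Fast and perfect sampling of subgraphs and polymer systems, arXiv:2202.05907.

[8] R. Milo, S. Shen-Orr, S. Itzkovitz, N. Kashtan, D. Chklovskii, U. Alon, Network motifs: simple building blocks of complex networks, Science 298 (2002) 824–827.

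[9] F.-H. Ho, P. Maillard, Efficient approximation of branching random walk Gibbs measures, arXiv:2107.11465.

[10] J.D. Biggins, Martingale convergence in the branching random walk, J. Appl. Probab. 14 (1977) 25–37.

[11] B. Derrida, M. Retaux, The depinning transition in presence of disorder: a toy model, J. Stat. Phys. 156 (2014) 268–290.

[12] N. Curien, O. Hénard, The phase transition for parking on Galton–Watson trees, Discrete Anal. (2022); arXiv:1912.06012.

[13] M. Jerrum, A. Sinclair, Approximating the permanent, SIAM J. Comput. 18 (1989) 1149–1178.

[14] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, Ann. Probab. 43 (2015) 2332–2373.

[15] A. Sinclair, M. Jerrum, Approximate counting, uniform generation and rapidly mixing Markov chains, Inf. Comput. 82 (1989) 93–133.

[16] D.A. Levin, Y. Peres, E.L. Wilmer, Markov Chains and Mixing Times, American Mathematical Society, 2009.

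[17] R. van der Hofstad, Random Graphs and Complex Networks, vols. 1 and 2, Cambridge University Press, 2017 and 2024.

[18] I. Benjamini, G. Kozma, N. Wormald, The mixing time of the giant component of a random graph, Random Struct. Algorithms 45 (2014) 383–407.

[19] S. Janson, Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation, Probab. Surv. 9 (2012) 103–252.

[20] L. Addario-Berry, L. Devroye, S. Janson, Sub-Gaussian tail bounds for the width and height of conditioned Galton–Watson trees, Ann. Probab. 41 (2013) 1072–1087.
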